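# The Price of Zero Divestiture Loss: Sequential Learning That Never Takes Back a Correct Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential classifier pays a divestiture loss when it errs on an example that it once classified correctly. We ask how many ordinary mistakes it costs to keep this loss at exactly zero, at all times, with probability $1-\delta$, when the stream cannot be memorized. For data separable with margin $M^{-1/2}$, on which the perceptron makes at most $M$ mistakes, we show that 1) on i.i.d. streams the price is $\Theta(M^2/\delta)$ mistakes, and $O(M)$ stored examples suffice to attain it, 2) if the deployed classifier must be linear, the price rises to $(1/\delta)^{\tilde\Theta(M^{1/3})}$, and 3) in adversarial order no sublinear number of mistakes is enough. The first two bounds depend on neither the dimension nor the length of the stream.

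## 1 Introduction

Users judge a classifier by its history as well as by its accuracy. Oiwa and Nakagawa (2014) found that people rate a system lower when it fails on an item that it earlier got right. They named this cost the divestiture loss and proposed a linear learner, E-OGD, that reduces it without storing past data. Their regret bound assumes that no such reversal occurs in the stream. We ask what it would cost to guarantee that no reversal is possible.

Two extreme learners give this guarantee:

- **Never learn.** A constant classifier needs no memory, but its number of mistakes is unbounded.
- **Never discard.** A maximum-margin classifier refitted to the whole history makes at most $M$ mistakes, but its memory is unbounded.

It is not obvious that both resources can be bounded. After $t$ examples, a classifier typically has error of order $M/t$, so an update can be expected to break about $M$ old examples. A learner that has discarded them cannot check which.

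We show that both can be bounded in the stochastic setting, and we determine the price (Table 1). The restriction to linear classifiers costs nothing against the perceptron bound when memory is unlimited. With bounded memory, its cost is exponential.

**Table 1:** Expected mistakes needed for zero divestiture loss with probability $1-\delta$, for large $M$ and $\delta\le10^{-4}$.

| Memory | Classifier | Order | Mistakes | Theorems |
|---|---|---|---|---|
| unlimited | linear | any | at most $M$ | 1 (known) |
| bounded | any | i.i.d. | $\Theta(M^2/\delta)$ | 2, 4 |
| bounded | linear | i.i.d. | $(1/\delta)^{\tilde\Theta(M^{1/3})}$ | 3, 5 |
| bounded | any | adversarial | not $o(T)$ | 6 |

### 1.1 Notations

The $t$-th example is $z_t=(\mathbf x_t,y_t)$, with $\|\mathbf x_t\|\le1$ and $y_t\in\{-1,1\}$. Norms are Euclidean, and $[N]=\{1,\dots,N\}$. A linear classifier $\mathbf w$ predicts $+1$ exactly when $\langle\mathbf w,\mathbf x\rangle>0$. The symbol $\tilde\Theta$ hides powers of $\log M$ only.

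## 2 Sequential Learning

In round $t$, the learner holds a classifier $H_t$. It predicts $H_t(\mathbf x_t)$, sees $y_t$, and updates its memory. The classifier is a function of the memory, the round number and a random seed. The round number and the seed are free of charge, and computation is unrestricted.

A stream is *$M$-separable* if some $\mathbf u^*$ with $\|\mathbf u^*\|^2\le M$ satisfies $y_t\langle\mathbf u^*,\mathbf x_t\rangle\ge1$ for all $t$. We assume $M\ge2$.

For a finite set $\mathcal S$ of examples, let $\mathbf u(\mathcal S)$ be the shortest vector with $y\langle\mathbf u,\mathbf x\rangle\ge1$ on $\mathcal S$. This is the projection of the origin onto a convex set. Hence, for $\mathcal S\subseteq\mathcal S'$ taken from an $M$-separable stream,

$$\|\mathbf u(\mathcal S')-\mathbf u(\mathcal S)\|^2\le\|\mathbf u(\mathcal S')\|^2-\|\mathbf u(\mathcal S)\|^2,\qquad \|\mathbf u(\mathcal S')\|^2\le M.\tag{1}$$

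**Theorem 1.** *(Novikoff 1962; Li and Long 2002) On an $M$-separable stream, the perceptron makes at most $M$ mistakes. So does the learner that predicts with $\mathbf u(\{z_1,\dots,z_{t-1}\})$.*

A deterministic learner is *conservative* if its hypothesis depends only on the sequence of examples on which it erred. The perceptron is conservative.

## 3 Sequential Learning without Divestiture

With the zero-one loss and a weight $\gamma>0$, the divestiture loss of Oiwa and Nakagawa at $z=(\mathbf x,y)$ is

$$C_t(z)=\gamma\cdot 1[z=z_s\text{ and }H_s(\mathbf x_s)=y_s\text{ for some }s<t]\cdot1[H_t(\mathbf x)\ne y].$$

We say that $z_s$ is *divested* if $H_s(\mathbf x_s)=y_s$ and $H_t(\mathbf x_s)\ne y_s$ for some $t>s$. Thus $C_t(z)=0$ for all $t$ and $z$ exactly when nothing is divested. A learner is *$\delta$-safe* if this holds with probability at least $1-\delta$ on every infinite $M$-separable i.i.d. stream.

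A learner has *bounded memory* if, on every finite input set $\mathcal X$, its expected peak memory over $T$ rounds is $O(\log|\mathcal X|+\log T)$ bits. The constant may depend arbitrarily on $M$ and $\delta$, but on nothing else. This allows any fixed number of stored examples and round numbers. Appendix B extends our lower bounds to memory polynomial in the dimension.

Let $K_{\rm any}(M,\delta)$ be the infimum, over $\delta$-safe learners with bounded memory, of the worst-case expected total number of mistakes. The worst case ranges over $M$-separable i.i.d. streams in all dimensions. Define $K_{\rm lin}(M,\delta)$ in the same way for learners whose classifiers $H_t$ are all linear.

## 4 Safe Algorithms

All proofs are in Appendix A.

### 4.1 Unanimous Voting

The first algorithm runs a conservative learner in the background, with hypotheses $h_1,h_2,\dots$. Epoch $k\ge0$ consists of the rounds $I_k=\{2^k,\dots,2^{k+1}-1\}$. For $k\ge1$, let $f_k$ be the majority vote of $(h_t)_{t\in I_{k-1}}$, with ties going to $+1$.

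Epoch $k\ge1$ is *unanimous* at $\mathbf x$ if the labels $f_j(\mathbf x)$ agree for all $\max(1,k-r)\le j\le k$. Epoch 1 is unanimous everywhere.

**Algorithm 1** Unanimous voting, with integer parameter $r\ge1$

In round 1, predict with $h_1$, store $z_1$, and pass it to the background learner. In each round $t\in I_k$ with $k\ge1$:

1. If $\mathbf x_t$ is stored, predict its stored label. Otherwise predict $f_j(\mathbf x_t)$, where $j\le k$ is the last epoch that is unanimous at $\mathbf x_t$.
2. If $h_t$ or $f_k$ errs on $z_t$, store $(t,z_t)$.
3. Pass $z_t$ to the background learner.

Every $h_t$ and $f_k$ can be recomputed from the store, so the store is the whole memory.

**Theorem 2.** *Let the stream be exchangeable, finite or infinite, with labels determined by the inputs. Suppose that the background learner makes at most $M$ mistakes. In expectation, Algorithm 1 stores at most $10M$ examples, makes at most $16M2^r$ mistakes, and divests at most $8M2^{-r}$ examples. With the perceptron and $r=\lceil\log_2(8M/\delta)\rceil$, this gives*

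$$K_{\rm any}(M,\delta)\le256M^2/\delta.$$

Exchangeability also covers one pass over a shuffled data set.

### 4.2 A Linear Algorithm

Algorithm 1 postpones its decision separately at each input, which a linear classifier cannot do. The second algorithm instead makes rare, short moves towards the maximum-margin solution of the stored examples.

It runs on an internal clock of *ticks*. About half of them are idle, which simplifies the analysis. We write $\mathbf u_t$ for $\mathbf u(\mathcal S)$ at the start of tick $t$.

**Algorithm 2** Damped maximum margin, with integer parameter $R\ge3$

Start with $\mathcal S=\emptyset$, $k=0$, $\tau_0=1$ and $\mathbf w_0=\mathbf 0$. At each tick $t=1,2,\dots$:

1. If $t\ge R\tau_k$, then with probability $2/t$ increase $k$ by one and set
$$\tau_k=t,\qquad\Delta_k=\sqrt{\|\mathbf u_{\tau_k}\|^2-\|\mathbf u_{\tau_{k-1}}\|^2},\qquad\lambda_k=\frac1{1+4\Delta_k},$$
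$$\mathbf w_k=(1-\lambda_k)\mathbf w_{k-1}+\lambda_k\mathbf u_{\tau_k}.$$
2. With probability $1/2$, stay idle. Otherwise take the next example $(\mathbf x,y)$ and predict with $\mathbf w_k$. Add it to $\mathcal S$ if $y\langle\mathbf w_k,\mathbf x\rangle<1/4$ or $y\langle\mathbf u_t,\mathbf x\rangle<1/2$.

The coins belong to the seed. Hence $\mathcal S$, with its round numbers, is again the whole memory.

**Theorem 3.** *With $R=\lceil17M/\delta\rceil$, Algorithm 2 is $\delta$-safe. Its expected numbers of mistakes and of stored examples, and hence $K_{\rm lin}(M,\delta)$, are at most*

$$(M/\delta)^{O(M^{1/3}\log^{2/3}M)}.$$

The exponent comes from the step sizes. A safe step has size about $1/\Delta_k$, and $\sum_k\Delta_k^2\le M$. So $L$ steps have total size at least about $L^{3/2}/\sqrt M$, which reaches 1 at $L=M^{1/3}$. Each step multiplies the elapsed time by about $R$.

## 5 Lower Bounds

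**Theorem 4.** *For $M\ge27$ and $\delta\le10^{-4}$,*

$$K_{\rm any}(M,\delta)\ge\frac{\lfloor M/27\rfloor^2}{4000\,\delta}.$$

**Theorem 5.** *There are absolute constants $c,M_0>0$ such that, for $M\ge M_0$ and $\delta\le10^{-4}$,*

$$K_{\rm lin}(M,\delta)\ge(1/\delta)^{cM^{1/3}/\log M}.$$

*This also holds for linear classifiers with a bias term.*

Both proofs use an example that arrives before the evidence that would make it look important. The learner classifies it correctly and discards it.

In Theorem 5, such examples form a hidden chain of length about $M^{1/3}$. To repair one frequent error, a linear classifier must raise a weight. This forces it to raise the next weight along the chain, and so on. Until the chain has been fully discovered, some link breaks, and that link may already have been seen.

**Theorem 6.** *Let $M\ge27$. Suppose that a learner has bounded memory and makes $o(T)$ expected mistakes, both uniformly over $M$-separable sequences of length $T$. Then for every $\delta<1$, it divests an example with probability greater than $\delta$ on some $M$-separable sequence.*

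## 6 Related Work

Reversals of predictions have been studied as churn (Milani Fard et al. 2016), forgetting events (Toneva et al. 2019) and negative flips (Yan et al. 2021). Like Oiwa and Nakagawa (2014), these works measure or reduce them. Evron et al. (2023; 2026) bound the expected forgetting of linear models under random task orders. Their bounds decay with time but do not exclude reversals along the way. We know of no earlier bounds on the mistakes needed to exclude all reversals with bounded memory.

The closest lower bounds concern fixed orders. Knoblauch, Husain, and Diethe (2020) argue that optimal continual learning requires perfect memory. Dagan, Kur, and Shamir (2019) show that finding a separator in one pass can require $\Omega(M^2)$ bits. Chen, Papadimitriou, and Peng (2022) prove that one-pass continual learning needs memory linear in the number of tasks, and they separate proper from improper learners when several passes are allowed.

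The class used in Theorems 4 and 6 is essentially that of Chen, Papadimitriou, and Peng, and Theorem 6 adapts their argument. Theorems 2–5 show that on i.i.d. streams this obstruction becomes a finite price, and they determine that price.

Several tools are borrowed. Voting over the iterates follows Freund and Schapire (1999). The deletion argument is the usual stability of conservative learners (see Hanneke and Kontorovich 2021). Lemma 2 is the standard information bound for the index problem (Bar-Yossef et al. 2002). Chains revealed one coordinate at a time are classical in optimization (Nesterov 2004). In terms of the margin $\rho=M^{-1/2}$, our exponent is $\rho^{-2/3}$, a power that also governs optimization with a ball oracle (Carmon et al. 2020).

## 7 Conclusion and Open Problems

On separable stochastic data, the divestiture loss can be removed entirely, with high probability and without memorizing the stream. The price is quadratic in $M$ for unrestricted classifiers. For linear classifiers it is exponential in $M^{1/3}$, up to logarithmic factors in the exponent.

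Three questions remain. The exponents in Theorems 3 and 5 differ by a power of $\log M$. Algorithm 2 stores all of its mistakes, and we do not know whether its mistake bound is attainable with polynomially many stored examples. Finally, our upper bounds need a finite mistake bound, so they do not cover persistent label noise.

## A Proofs of Theorems and Lemmas

### A.1 Proof of Theorem 2

**Lemma 1.** *There are $c_k\ge0$ with $\sum_kc_k\le8M$ such that, for every round $s$ and every $k$ for which $f_k$ is defined,*

$$P(h_s\text{ is right on }z_s\text{ and }f_k\text{ errs on }z_s)\le c_k2^{-k}.$$

*Proof.* Let $q_t=P(h_t\text{ errs on }z_t)$ and $q_0=0$, so that $\sum_tq_t\le M$. Consider the event that $h_s$ is right on $z_s$ and $h_t$ errs on $z_s$.

If $t\le s$, exchanging $z_s$ and $z_t$ leaves $h_t$ unchanged. The event therefore has probability at most $q_t$.

If $t>s$, then on the event $h_t$ equals the hypothesis learned from $z_1,\dots,z_{t-1}$ with $z_s$ deleted. That hypothesis and $z_s$ have the same joint law as $(h_{t-1},z_{t-1})$. The probability is therefore at most $q_{t-1}$.

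If $f_k$ errs, at least half of its $2^{k-1}$ voters err. Markov's inequality gives the claim with $c_k=4\sum_{t\in I_{k-1}}(q_t+q_{t-1})$. □

*Memory.* The expected size of the store is at most $1+M+\sum_k2^kc_k2^{-k}\le10M$.

*Mistakes.* Suppose that round $s\in I_k$ is a mistake and is not stored. Then $h_s$ and $f_k$ are right on $z_s$, and epoch $k$ is not unanimous at $\mathbf x_s$. So $f_{k-j}$ errs on $z_s$ for some $1\le j\le r$ with $j<k$. By Lemma 1, the expected number of mistakes is at most

$$10M+\sum_{j=1}^r\sum_{k>j}2^kc_{k-j}2^{-(k-j)}\le10M+8M(2^{r+1}-2)\le16M2^r.$$

*Divestiture.* Suppose that $z_s$ is divested, with $s\in I_k$. It was not stored, so $k\ge1$ and both $h_s$ and $f_k$ are right on it. The prediction at $\mathbf x_s$ can become wrong only if an epoch $k'>k$ is unanimous for the wrong label. Since $f_k$ is right, this forces $k<k'-r$, and hence $s<2^{k'-r}$. By Lemma 1, the expected number of divested examples is at most

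$$\sum_{k'}2^{k'-r}c_{k'}2^{-k'}\le8M2^{-r}.\qquad\square$$

### A.2 Proof of Theorem 3

Write $\mathbf v=y\mathbf x$, and let $\mathrm{err}(\mathbf u)=P(\langle\mathbf u,\mathbf v\rangle<1/2)$ for a fresh example. We may draw an independent example for every tick and ignore those of the idle ticks. The times $\tau_k$ are independent of the examples and of the idle coins.

*Two estimates.* A received example with $\langle\mathbf u_t,\mathbf v\rangle<1/2$ moves $\mathbf u_t$ by more than $1/2$. By (1), this happens at most $4M$ times, so $E\sum_t\mathrm{err}(\mathbf u_t)\le8M$. Given the past, tick $t$ is an update with probability at most $2/t$. Therefore

$$E\sum_{k\ge0}\tau_k\,\mathrm{err}(\mathbf u_{\tau_k})\le1+16M\le17M.\tag{2}$$

Next, put $a=R\tau_k$. For $t\ge a$,

$$P(\tau_{k+1}\ge t\mid\tau_k)=\prod_{i=a}^{t-1}\Big(1-\frac2i\Big)=\frac{(a-2)(a-1)}{(t-2)(t-1)}.$$

Summing gives

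$$E[\tau_{k+1}\mid\tau_k]=2a-2\le2R\tau_k.\tag{3}$$

*Divestiture.* Suppose that the example $\mathbf v$ received at tick $s$ is divested. Then some $k$ with $\tau_k>s$ has $\langle\mathbf w_{k-1},\mathbf v\rangle\ge0\ge\langle\mathbf w_k,\mathbf v\rangle$. Thus $\langle\mathbf u_{\tau_k},\mathbf v\rangle\le0$, and $\mathbf v$ was not stored.

Suppose first that $s\ge\tau_{k-1}$. Then $\langle\mathbf w_{k-1},\mathbf v\rangle\ge1/4$ and $\langle\mathbf u_s,\mathbf v\rangle\ge1/2$. By (1), $\|\mathbf u_{\tau_k}-\mathbf u_s\|\le\Delta_k$. Hence

$$\langle\mathbf w_k,\mathbf v\rangle\ge\frac{1-\lambda_k}4+\lambda_k\Big(\frac12-\Delta_k\Big)=\frac{\lambda_k}2>0,$$

a contradiction. So $s<\tau_{k-1}$.

Let $\mathbf u'_t$ be the iterates when tick $s$ is forced to be idle. They are independent of the example and the idle coin of tick $s$. They equal $\mathbf u_t$ whenever tick $s$ stores nothing. For fixed $s$ and $k$, the event above thus has probability at most

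$$\tfrac12E\big[1_{s<\tau_{k-1}}\mathrm{err}(\mathbf u'_{\tau_k})\big]=E\big[1_{s\text{ idle}}\,1_{s<\tau_{k-1}}\mathrm{err}(\mathbf u_{\tau_k})\big].$$

Sum over $s$ and $k$, using $\tau_{k-1}\le\tau_k/R$ and (2). The total is at most $17M/R\le\delta$.

*Mistakes and memory.* Let $L$ be the least positive integer with

$$\frac{L^2}{L+4\sqrt{LM}}\ge\ln(8\sqrt M).$$

Then $L=O(M^{1/3}\log^{2/3}M)$. Since $\sum_j\Delta_j^2\le M$, two uses of Cauchy–Schwarz show that any $L$ consecutive step sizes satisfy

$$\sum_j\lambda_j\ge\frac{L^2}{\sum_j(1+4\Delta_j)}\ge\ln(8\sqrt M).$$

The vector $\mathbf w_k$ is a convex combination of $\mathbf u_{\tau_0},\dots,\mathbf u_{\tau_k}$. Since $1-\lambda_j\le e^{-\lambda_j}$, the total weight $\beta$ of the indices $j\le k-L$ is at most $1/(8\sqrt M)$. If $\langle\mathbf u_{\tau_j},\mathbf v\rangle\ge1/2$ for all the other indices, then

$$\langle\mathbf w_k,\mathbf v\rangle\ge(1-\beta)/2-\beta\sqrt M\ge1/4.$$

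So every received example with $\langle\mathbf w_k,\mathbf v\rangle<1/4$ arrives in $[\tau_j,\tau_{j+L})$ for some $j$ with $\langle\mathbf u_{\tau_j},\mathbf v\rangle<1/2$. By (3) and (2), the expected number of these examples is at most

$$\sum_{j\ge0}E\big[\tau_{j+L}\,\mathrm{err}(\mathbf u_{\tau_j})\big]\le17M(2R)^L.$$

They include all mistakes, and at most $4M$ other examples are stored. □

### A.3 Masking early examples

We prepare two lemmas for the lower bounds.

**Lemma 2.** *Let $U,U_1,\dots,U_q$ be i.i.d. on a finite set and independent of $\Theta$. Let $S$ be a function of $(\Theta,U_1,\dots,U_q)$ with at most $2^b$ values. Let $J$ be uniform on $[q]$ and independent of everything else. Then $(\Theta,S,U_J)$ and $(\Theta,S,U)$ are within total variation distance $\sqrt{b/q}$.*

*Proof.* By independence, $\sum_jI(U_j;\Theta,S)\le I(U_1,\dots,U_q;S\mid\Theta)\le b$. Apply Pinsker's inequality for each $j$, then average using the concavity of the square root. □

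Theorems 4 and 5 share the following template. Put $T=Q^2$ and $N=T^3$, and let the integer $Q$ tend to infinity with all other parameters fixed.

A *secret* $p$ is a fixed-length list of independent uniform elements of $[N]$. There are finitely many *special types* $i$, with constant rates $\nu_i$. Independently of $p$ and of the other rounds, each round has type $i$ with probability $\nu_i/T$. Otherwise it is a *background* round.

A background round shows an example $z(a,b)$, with fresh uniform $a,b\in[N]$. A special round shows an example determined by its type, some entries of $p$, and possibly a fresh uniform element of $[N]$.

Some special rounds are declared *premature*, subject to two rules.

- **(P1)** The types that are premature in a round are determined by the sequence of types of the earlier non-premature special rounds.
- **(P2)** A premature round shows $z(p_j,p_k)$, where $j\ne k$ are fixed by its type. No earlier non-premature round has used entry $j$ or entry $k$.

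Call this the *ideal stream*. For $p$ with distinct entries, let $\mathcal D_p$ be the law of one example when the fresh elements are drawn outside $p$. The ideal stream can be coupled with an i.i.d. stream from $\mathcal D_p$ so that they agree for $2T$ rounds, except with probability $O(T^{-2})$.

The *masked stream* replaces every premature round by a fresh background round. The *masked view* consists of $p$, the seed, and the types and examples of the masked stream. Generating the types in order and using (P1) gives the following fact.

**(∗)** Given the masked view, the true types of its background rounds are independent. Each type $i$ that would be premature in such a round has conditional probability at least $\nu_i/T$.

**Lemma 3.** *Suppose that a bounded-memory learner makes at most $K$ expected mistakes under every $\mathcal D_p$. Then there is a classifier $H$, determined by the seed and the first $2T$ masked examples, with the following properties. It is linear if the learner is linear.*

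1. *Let $\epsilon_i$ and $\epsilon_{\rm bg}$ be the probabilities that $H$ errs on a fresh example of type $i$ and on a fresh background example. Then $\sum_i\nu_i\epsilon_i\le K+o(1)$ and $\epsilon_{\rm bg}=o(1)$.*
2. *Let $F$ be the event that $H$ errs on the original example of a premature round among the first $T$ rounds. Under some $\mathcal D_p$, the learner divests an example with probability at least $P(F)-o(1)$.*

*Proof.* The learner makes at most $K+o(1)$ expected mistakes in $2T$ ideal rounds. Fix $t^*\in(T,2T]$ whose mistake probability is at most $(K+o(1))/T$. Then $H_{t^*}$ has property 1 on the ideal stream.

Modify the learner so that it halts, and uses $\mathbf w=\mathbf 0$, once its memory exceeds $\sqrt Q$ bits. By Markov's inequality, this changes the ideal run with probability $o(1)$. Let $H$ be the modified learner's classifier in round $t^*$ of the masked stream.

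Partition the rounds before $t^*$ into blocks with lengths in $[Q,2Q)$. The number $Y$ of special rounds among them has $EY^2=O(1)$. Except with probability $O(1/Q)$, no block contains two special rounds. Condition on this event, and on which special type, if any, each block contains. By (P1), this fixes which special rounds are premature. Their positions within the blocks remain independent and uniform.

Let hybrid $l$ be the stream with the first $l$ premature rounds masked. Let $U^*=(p_j,p_k)$ be the pair of the $l$-th premature round. Let $\Theta$ consist of the seed, the other entries of $p$, and the examples before that round's block. By (P2), $U^*$ is uniform and independent of $\Theta$ in hybrids $l-1$ and $l$.

In both hybrids, the block consists of i.i.d. uniform pairs. In hybrid $l-1$, $U^*$ is the pair at a uniform position. In hybrid $l$, it is independent of the block. Let $S$ be the memory at the end of the block. Both hybrids generate the later rounds from $(\Theta,S,U^*)$ in the same way. By Lemma 2, the two joint laws of $p$ and the run after this block are within distance

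$$\eta=\sqrt{(\sqrt Q+1)/Q}=o(1).$$

Summing over $l$, masking changes the joint law of $p$, $H_{t^*}$ and the set of types with a premature round before $t^*$ by $o(1)$. This proves property 1. It also shows that, on the ideal stream, $H_{t^*}$ errs on the example of an earlier premature round with probability at least $P(F)-o(1)$.

It remains to show that premature examples are classified correctly on arrival. In hybrid $l-1$, the position of the $l$-th premature round is independent of the learner's run through its block. Consider the event that this round is a mistake while the block has at most $\sqrt Q$ mistakes. Its probability is at most $Q^{-1/2}$ in hybrid $l-1$, and hence at most $Q^{-1/2}+l\eta$ in hybrid 0.

Summing over $l\le Y$ and averaging gives $o(1)$. By Markov's inequality, the ideal run has more than $\sqrt Q$ mistakes with probability $o(1)$. So, with probability $1-o(1)$, every premature round before $t^*$ is predicted correctly. Undoing the modification and the coupling, and averaging over $p$, proves property 2. □

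Below, the vectors $\mathbf e_0,\mathbf e_a,\mathbf e_{a,b}$ with $a,b\in[N]$ are orthonormal. We also use

$$0.7(1-e^{-2\delta})>\delta\qquad\text{for }0<\delta\le10^{-4}.\tag{4}$$

### A.4 Proof of Theorem 4

Let $n=\lfloor M/27\rfloor$ and $R=n/(400\delta)$. Define

$$\mathbf x_{a,b}=(\mathbf e_0+\mathbf e_a+\mathbf e_{a,b})/\sqrt3,\qquad z(a,b)=(\mathbf x_{a,b},-1).$$

The secret is $p=(a_1,b_1,\dots,a_n,b_n)$. Each $i\in[n]$ has two special types.

- Type $i^+$ has rate $R$ and shows $(\mathbf x_{a_i,b},+1)$ with a fresh $b$.
- Type $i^-$ has rate $1/20$ and shows $z(a_i,b_i)$. It is premature until type $i^+$ has occurred.

Rules (P1) and (P2) hold. Each $\mathcal D_p$ is $M$-separable, because

$$\mathbf u^*=\sqrt3\Big(-\mathbf e_0+2\sum_i\mathbf e_{a_i}-2\sum_i\mathbf e_{a_i,b_i}\Big)$$

has margin 1 on its support and squared norm $3(1+8n)\le M$.

Suppose that a bounded-memory learner makes at most $K=nR/10$ expected mistakes, and take $H$ from Lemma 3. Then $\sum_i\epsilon_{i^+}\le n/10+o(1)$.

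With probability at least $0.9$, type $i^-$ does not occur in the first $2T$ rounds. On that event, $b_i$ is independent of $(H,a_i)$. Hence

$$P\big(H(\mathbf x_{a_i,b_i})=-1\big)\le0.1+\epsilon_{i^+}.$$

Call $i$ *exposed* if $H(\mathbf x_{a_i,b_i})=+1$ and type $i^+$ does not occur in the first $T/(10R)$ rounds. The second condition fails with probability at most $0.1$. So the number $Z$ of exposed indices satisfies $EZ\ge0.7n-o(1)$.

The masked view determines the exposed indices. Among its first $T/(10R)$ rounds, only $O(1)$ are special in expectation. By (∗), each of the others is a premature round of an exposed index with probability at least $Z/(20T)$, independently. By concavity,

$$P(F)\ge E\big[1-e^{-2\delta Z/n}\big]-o(1)\ge0.7(1-e^{-2\delta})-o(1).$$

By (4) and Lemma 3, the learner is not $\delta$-safe. Hence $K_{\rm any}\ge nR/10=n^2/(4000\delta)$. □

### A.5 Proof of Theorem 5

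Set

$$n_0=\lfloor(M/400)^{1/3}\rfloor,\quad g=1+\lceil\log_{20}n_0\rceil,\quad m=\lfloor n_0/g\rfloor,\quad n=gm,\quad R=\lfloor1/(40\delta)\rfloor.$$

For large $M$, we have $m\ge2$ and $m=\Theta(M^{1/3}/\log M)$.

*The stream.* The secret is $p=(p_0,\dots,p_n)$. Background examples are *edges*,

$$z(a,b)=\Big(\big(\mathbf e_0+\mathbf e_b-(1+\tfrac1n)\mathbf e_a\big)/\sqrt6,\ +1\Big).$$

Type 0 shows the *trigger* $\big((\mathbf e_0-\mathbf e_{p_0}/n)/\sqrt6,\,-1\big)$. Type $i\in[n]$ shows the *link* $z(p_{i-1},p_i)$. The rates are

$$\nu_i=R^{\,m-\lfloor i/g\rfloor}/20,\qquad 0\le i\le n.$$

Put $\sigma_{-1}=0$, and let $\sigma_i$ be the first round of type $i$ after $\sigma_{i-1}$. A round of type $i\ge1$ is premature if it precedes $\sigma_{i-1}$. The non-premature special rounds before $\sigma_{i-1}$ have types at most $i-2$, so they use neither $p_{i-1}$ nor $p_i$. Thus (P1) and (P2) hold.

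Each $\mathcal D_p$ is $M$-separable, because

$$\mathbf u^*=\sqrt6\Big(\mathbf e_0+2n\sum_{i=0}^n(1+\tfrac1n)^i\,\mathbf e_{p_i}\Big)$$

has margin 1 on its support and squared norm at most $6(1+4e^2n^2(n+1))\le400n^3\le M$. All inputs have the same $\mathbf e_0$-coordinate, so a bias term can be absorbed into $\mathbf w$.

*Linear classifiers on this stream.* Write $w_0$ and $w_a$ for the coordinates of $\mathbf w$. Call $a\in[N]$ *high* if $w_a>nw_0$. The classifier is right on the trigger exactly when $w_{p_0}\ge nw_0$. It is right on $z(a,b)$ exactly when

$$w_b-nw_0>(1+\tfrac1n)(w_a-nw_0).$$

This has two consequences.

- **(a)** If $\mathbf w$ is right on the trigger and on all links, then $p_n$ is high.
- **(b)** If a fraction $\phi$ of $[N]$ is high, then $\mathbf w$ errs on at least a fraction $\phi^2/2$ of all edges. Indeed, it errs whenever $a$ and $b$ are high and $w_b\le w_a$.

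*Three likely events.* Suppose that a linear bounded-memory learner makes at most $K=\nu_0/10=R^m/200$ expected mistakes. Take $H$ from Lemma 3.

First, $H$ errs on the trigger with probability at most $0.1+o(1)$, by property 1.

Second, $p_n$ is high with probability at most $0.1+o(1)$. To see this, note that $E\phi=o(1)$ by (b) and property 1. Since $\nu_n=1/20$, type $n$ is absent from the first $2T$ rounds with probability at least $0.9$. On that event, $p_n$ is independent of $H$.

Third, with probability at least $0.9$,

$$\sigma_{i-1}\ge t_i:=\frac T{20R\nu_i}\qquad\text{for all }i\in[n].\tag{5}$$

The gaps $\sigma_l-\sigma_{l-1}$ are independent geometric variables. Call gap $l$ short if it is less than $T/(20\nu_l)$, which has probability at most $1/20$. If (5) fails for some $i<g$, then gap 0 is short. If it fails for some $i\ge g$, then gaps $i-g,\dots,i-1$ are all short, because their rates are at most $R\nu_i$. So (5) fails with probability at most $1/20+n20^{-g}\le0.1$.

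*Conclusion.* By (a), with probability at least $0.7-o(1)$, condition (5) holds and $H$ errs on some link. This event and the first such link $i$ are determined by the masked view.

We have $t_i\le T$, and only $O(1)$ of the first $T$ rounds are special in expectation. By (∗), each masked background round before $t_i$ is a premature round of type $i$ with probability at least $\nu_i/T$, independently. Hence

$$P(F)\ge0.7\big(1-e^{-1/(20R)}\big)-o(1)\ge0.7(1-e^{-2\delta})-o(1).$$

By (4) and Lemma 3, the learner is not $\delta$-safe. Since $R\ge\max(250,\delta^{-1/2})$, we obtain

$$K_{\rm lin}(M,\delta)\ge R^m/200\ge\delta^{-(m-1)/2}.\qquad\square$$

### A.6 Proof of Theorem 6

Use the inputs of Section A.4, with $N=T^3$. Show $T$ independent background examples. Choose $J$ uniformly from $[T]$, and let $(a,b)$ be the pair shown in round $J$. Then show $T$ examples $(\mathbf x_{a,b'},+1)$ with fresh $b'$. Except with probability $O(T/N)$, the sequence is 27-separable, by the vector of Section A.4 with $n=1$.

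The index $J$ is independent of the first half of the run. So round $J$ is predicted correctly with probability $1-o(1)$. Fix a round $t^*$ in the second half whose mistake probability is $o(1)$.

Cap the memory at $T^{1/4}$ bits, which changes the run with probability $o(1)$. By Lemma 2, generating the second half from a fresh pair $(a,b)$ changes the law of $(H_{t^*},a,b)$ by $o(1)$. After this change, $b$ is independent of $(H_{t^*},a)$, so $H_{t^*}(\mathbf x_{a,b})=+1$ with probability $1-o(1)$.

The same therefore holds in the original run, and $z_J$ is divested with probability $1-o(1)$. Averaging gives a fixed separable sequence. □

## B Another Memory Setting

A learner such as E-OGD keeps a dense weight vector, so its memory grows with the dimension $d$. Theorems 4–6 extend to learners with $\mathrm{poly}(d,\log|\mathcal X|,\log T)$ bits, with $M$ changed by a constant factor.

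The proofs need only an expected peak memory of $o(T^{1/4})$ bits. Each construction has $T^{O(M)}$ inputs and separators. By the lemma of Johnson and Lindenstrauss (1984), any $P$ unit vectors have a linear image in dimension $O(\varepsilon^{-2}\log P)$ that preserves all their inner products and squared norms within $\varepsilon$.

Apply this to the normalized inputs and separators, with $\varepsilon=1/(2\sqrt M)$. After rescaling, the image streams are $9M$-separable and have dimension $O(M^2\log T)$. For fixed $M$, the learner then uses only $\mathrm{polylog}(T)$ bits. A learner for the image is also a learner for the original stream, and linear classifiers pull back to linear classifiers. The proofs therefore apply unchanged.
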